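# How Wide to Flatten: A Nonlinear Grothendieck Inequality for Non-IID Federated Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning (FL) flattens the loss over a chosen region so that averaging the client models does little harm. FedRSAM builds this region from the coordinate-wise variance of the clients. However, it has not been known whether flatness over such a box controls the aggregated loss. We determine the worst-case cost of aggregation, up to an absolute constant, for every number of clients $m$ and every prescribed distribution of client values within a coordinate. The cost is the box sharpness multiplied by an explicit *rank-weighted* variance, plus a term for curvature heterogeneity. The upper bound is a nonlinear counterpart of Grothendieck's inequality. It holds for all twice continuously differentiable losses, convex or not, in every dimension and under any dependence between coordinates. For clients with equal curvature, the variance box loses only a constant on quadratic losses, but it loses $\Theta(m/\log m)$ in general, and cross-entropy under label skew attains this order. Under Gaussian tails it loses $\Theta(\log\log m)$. Finally, we construct a tail-calibrated box whose flatness is necessary and sufficient for a uniformly small averaging barrier.

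## 1 Introduction

In federated learning, clients train separate copies of a model and a server averages them [McMahan et al., 2017]. With non-IID data the copies separate, and their average can have a much larger loss than the clients reported. A common remedy is sharpness-aware minimization (SAM) [Foret et al., 2021], which FedSAM applies over a Euclidean ball around each client [Qu et al., 2022].

Wen et al. [2026] argue that the ball ignores how aggregation moves the parameters. Their method, FedRSAM, perturbs along the last global update and within a box whose half-widths are the clients' coordinate-wise standard deviations. It produces a sharper loss surface than FedSAM and yet a smaller *aggregation gap*, the difference between the global loss and the mean local loss. Their analysis of this effect treats quadratic losses and uniformly random perturbations. It uses only the symmetry of the box, so it says nothing about the widths.

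This leaves the central design question open: **which region must be flat for averaging to be safe?** The variance box is not an obvious answer. It discards every correlation between coordinates, and it need not contain a single client, since a client can lie $\sqrt{m-1}$ standard deviations from the mean.

We answer the question for coordinate-wise information about the clients. Our contributions are as follows:

- We prove a nonlinear Grothendieck inequality. Averaging changes any $C^2$ loss by at most a constant times its box sharpness times a rank-weighted variance (Theorem 1). This bounds the aggregation gap of non-IID, nonconvex clients (Theorem 2).
- We prove a matching lower bound for every list of client values, using convex losses in dimension $3m^3$ (Theorem 3). This gives the exact order of the loss incurred by the variance box, and shows that no fixed higher moment repairs it.
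- We give a box whose sharpness equals the worst-case averaging barrier up to constants, for every loss (Corollary 1). A ball can overestimate that barrier by a factor proportional to the dimension.

## 2 Related Work

**Flatness-Aware Federated Learning.** FedSAM [Qu et al., 2022] and FedLESAM [Fan et al., 2024] use perturbations of fixed Euclidean length. Xiao et al. [2026] study the incompatibility of local and global flatness, and Sun and Tao [2026] compare independent with shared perturbations. Box-shaped sharpness is used by Kwon et al. [2021] and Andriushchenko et al. [2023], and the corresponding smoothness condition by Balles et al. [2020]. Loss barriers between models are studied by Frankle et al. [2020] and Wortsman et al. [2022]. For non-quadratic losses, the best earlier barrier bound in terms of box sharpness that we know is Taylor's, stated in Eq. (4).

**Grothendieck Inequalities and Smooth Functions.** The quadratic case of our problem is Grothendieck's inequality; see Pisier [2012]. Earlier nonlinear variants concern multilinear forms [Blei, 1979] or Lipschitz summing maps [Farmer and Johnson, 2009]. The quantity we bound is the second-order distance of Zolotarev [1976] from a distribution to its mean, taken in $\ell_\infty$. A qualitative precursor is the theorem of Wells [1973] that $c_0$ has no bump function with a Lipschitz derivative. Our rank-weighted variance is the square of the norm in the limiting Sobolev embedding of Hansson [1979] and Brezis and Wainger [1980].

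Our proofs borrow several devices. A spike can be hidden in Gaussian noise [Ingster, 1997]. Iterated truncation appears in proofs of Grothendieck-type inequalities [Blei, 1979]. Pairs of martingales with a common endpoint certify Euclidean Hessian-constrained distances [Bołbotowski and Bouchitté, 2024]. Strongly convex penalties smooth a maximum [Nesterov, 2005]. To our knowledge, the inequality, its matching lower bound, and the martingale construction of Lemma 4 are new.

## 3 Revisiting the Variance Box in FL

**FL Problem Setup.** There are $m\ge2$ clients with losses $F_i\in C^2(\mathbb R^d)$, and $F=\frac1m\sum_iF_i$. After local training they hold models $\theta_1,\dots,\theta_m$ with mean $\bar\theta$. We study the *averaging barrier* and the *aggregation gap*,

$$J=F(\bar\theta)-\frac1m\sum_iF(\theta_i),\qquad \mathrm{Gap}=F(\bar\theta)-\frac1m\sum_iF_i(\theta_i).\tag{1}$$

The local optimization error is $\varepsilon_{\rm loc}=\frac1m\sum_i(F_i(\theta_i)-\inf F_i)$. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change between lines.

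**Box Sharpness.** For positive radii $r=(r_1,\dots,r_d)$ and a symmetric matrix $H$, let

$$\mathcal B_r=\{z:|z_j|\le r_j\text{ for all }j\},\qquad \|H\|_r=\max_{y,z\in\mathcal B_r}y^\top Hz.$$

By polarization, $\|H\|_r$ lies between $\max_{z\in\mathcal B_r}|z^\top Hz|$ and twice that value. Coordinates on which all clients agree play no role and are omitted.

Normalize the deviations as $x_{ij}=(\theta_{ij}-\bar\theta_j)/r_j$. Their *tail profile* is

$$q_k=\max_j\big(k\text{-th largest of }|x_{1j}|,\dots,|x_{mj}|\big),\qquad k=1,\dots,m.\tag{2}$$

It depends only on the values within each coordinate, and not on which client holds which value. On the neighborhood $\mathcal R=\bar\theta+4q_1\mathcal B_r$, define the box sharpness and the curvature heterogeneity by

$$S=\sup_{\mathcal R}\|\nabla^2F\|_r,\qquad S_{\rm het}=\max_i\sup_{\mathcal R}\|\nabla^2F_i-\nabla^2F\|_r.\tag{3}$$

Applying Taylor's theorem to each client gives

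$$|J|\le\tfrac12Sq_1^2.\tag{4}$$

**Quadratic Losses.** The variance box has $r_j^2=v_j=\frac1m\sum_i(\theta_{ij}-\bar\theta_j)^2$. FedRSAM divides by $m-1$ instead, which affects only constants. For this box $q_1^2$ can equal $m-1$, so Eq. (4) is weak.

Grothendieck's inequality states that, for every real matrix $H$ and all vectors $u_j,u'_k$ in a Euclidean unit ball,

$$\Big|\sum_{j,k}H_{jk}\langle u_j,u'_k\rangle\Big|\le K_G\max_{y,z\in[-1,1]^d}y^\top Hz,\qquad K_G<2\tag{5}$$

[Grothendieck, 1953; Krivine, 1979]. Suppose $F$ is quadratic. Apply Eq. (5) to its Hessian in normalized coordinates, with $u_j=u_j'=(x_{ij}/\sqrt m)_{i\le m}$. The result is $|J|\le\frac12K_GS$ for the variance box.

Thus the variance box has the right width for quadratic losses. The argument, however, needs one Hessian to describe the loss at all the client models.

## 4 Proposed Region: The Tail-Calibrated Box

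For general losses, the variance must be replaced by a statistic that gives more weight to the most extreme clients.

### 4.1 Method

**Rank-Weighted Variance.** Let $\ell(u)=\log(e/u)$ for $0<u\le1$, with $1/\ell(0)=0$. Define

$$V=\sum_{k=1}^mw_kq_k^2,\qquad w_k=\frac1{\ell(k/m)}-\frac1{\ell((k-1)/m)}.\tag{6}$$

The weights sum to one. The largest deviation receives weight $1/\log(em)$, whereas the ordinary variance gives it weight $1/m$. Equivalently,

$$V=\int_0^1Q^2\,d\nu,\qquad Q(u)=q_{\lceil um\rceil},\qquad d\nu=\frac{du}{u\,\ell(u)^2},\tag{7}$$

where $\nu((0,u])=1/\ell(u)$.

**Region Parameterization.** We choose radii that keep the profile below the envelope

$$\varphi(u)=\frac{\sqrt{\ell(u)}}{1+\frac12\log\ell(u)}.$$

> **Algorithm 1** Tail-calibrated box
>
> **Input:** client models $\theta_1,\dots,\theta_m$.
> 1. Compute their mean $\bar\theta$.
> 2. For each coordinate $j$, sort the values $|\theta_{ij}-\bar\theta_j|$ as $y_{1j}\ge\dots\ge y_{mj}$.
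> 3. Return $r_j=\max_k y_{kj}/\varphi(k/m)$.

Since $\varphi$ is nonincreasing, these radii give $Q\le\varphi$ and therefore

$$V\le\int_1^\infty\frac{dy}{y(1+\frac12\log y)^2}=2.\tag{8}$$

Like the variance box, this region is described by one number per coordinate. If a coordinate has Gaussian tails, meaning $y_{kj}^2=O(v_j\ell(k/m))$, then $r_j$ exceeds its standard deviation by at most a factor $O(\log\log m)$.

**Convergence analysis.** The same quantities control partial participation. Averaging $n$ sampled clients instead of all $m$ changes the expected loss by at most $CSV/n$. Appendix D proves this and derives a convergence bound whose noise term involves box sharpness (Corollary 2).

### 4.2 Theoretical Insight

The two upper bounds hold for every choice of radii. They assume neither convexity nor any probabilistic model of the clients.

**Theorem 1 (Nonlinear Grothendieck inequality).** *For all $m$ and $d$, all client models, and all $F\in C^2(\mathbb R^d)$,*

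$$\Big|F(\bar\theta)-\frac1m\sum_iF(\theta_i)\Big|\le C\,S\,V.\tag{9}$$

The proof builds two martingales that end at the same random point. One starts at the mean and the other at a random client. Large deviations occur only in increments that rarely affect any given coordinate, and Eq. (5) implies that such increments change the expected loss very little.

**Theorem 2 (Aggregation gap).** *For all client models and all $C^2$ client losses,*

$$\mathrm{Gap}\le\varepsilon_{\rm loc}+C\,S\,V+S_{\rm het}\,q_1^2.\tag{10}$$

Both curvature terms are necessary, for every distribution of client values.

**Theorem 3 (Tightness).** *Let $a\in\mathbb R^m$ sum to zero, let $d=3m^3$, and let $r=(1,\dots,1)$. Consider configurations in which every coordinate takes the values $a_1,\dots,a_m$ across the clients, in some order. All of them have the same $V$ and $q_1$.*

*(i) For one such configuration there is a convex $f\in C^2$, with $\|\nabla^2f\|_r\le1$ everywhere, such that $\frac1m\sum_if(\theta_i)-f(\bar\theta)\ge cV$.*

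*(ii) For each $\varsigma\in[0,1]$, there is such a configuration and there are convex $C^2$ client losses with $\varepsilon_{\rm loc}=0$, $S\le1$, $S_{\rm het}\le\varsigma$, and*

$$\mathrm{Gap}\ge c\,(V+\varsigma q_1^2).$$

Taking $F=\pm f$ in part (i) gives barriers of either sign. Theorems 1–3 determine how wide the box must be. The next result shows that a box is also the right shape, for each individual loss.

**Corollary 1 (Necessary and sufficient flatness).** *Fix $F\in C^2(\mathbb R^d)$ and $r$. Let $M_r(F)$ be the supremum of $|J|/\lambda^2$ over all $\lambda>0$, all $m$, and all configurations for which Algorithm 1 returns radii at most $\lambda r$. Then*

$$\tfrac14\sup_{\mathbb R^d}\|\nabla^2F\|_r\le M_r(F)\le C\sup_{\mathbb R^d}\|\nabla^2F\|_r.$$

No ball has this property. Take unit radii. The Hessian $I$ shows that a bound $M_r(F)\le\rho^2\sup\|\nabla^2F\|_{\rm op}$ valid for all $F$ requires $\rho^2\ge d/4$. For the Hessian $e_1e_1^\top$, that bound is then too large by a factor of order $d$. Proofs are in Appendices B and C.

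## 5 Examples

### 5.1 Moments and Tails

Theorems 1 and 3 reduce the worst-case barrier to a calculation of $V$.

**Table 1:** Order of the worst-case ratio $|J|/S$ as $m\to\infty$, over all dimensions. The same orders hold for $\mathrm{Gap}/S$ when $\varepsilon_{\rm loc}=S_{\rm het}=0$.

| Information on each normalized coordinate | Taylor bound | True order |
|---|---|---|
| Variance at most $1$ | $m$ | $m/\log m$ |
| $p$-th absolute moment at most $1$, fixed $p>2$ | $m^{2/p}$ | $m^{2/p}/\log m$ |
| Exponential tails, $q_k^2\le\ell(k/m)^2$ | $\log^2m$ | $\log m$ |
| Gaussian tails, $q_k^2\le\ell(k/m)$ | $\log m$ | $\log\log m$ |
| Lighter tails, $q_k^2\le\ell(k/m)^\beta$, fixed $0\le\beta<1$ | $\log^\beta m$ | $1$ |

For the first two rows, $q_k^2\le(m/k)^{2/p}$. The ranks $k\le\sqrt m$ have total weight at most $2/\log m$, and all other ranks have $q_k^2\le m^{1/p}$. A multiple of the list $(m-1,-1,\dots,-1)$ attains the resulting order.

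For the last three rows, with exponent $\beta$ and $\ell_m=\log(em)$, Eq. (7) gives

$$V\le\ell_m^{\beta-1}+\int_1^{\ell_m}y^{\beta-2}\,dy.$$

Take the list with entries $\pm\ell(2k/m)^{\beta/2}$ for $1\le k\le m/2$, padded with a zero if $m$ is odd. It has $Q(u)^2\ge\ell(3u)^\beta\ge(\ell(u)/3)^\beta$ on $[1/m,1/3]$, so it attains the same order.

### 5.2 Label Skew

The first row is attained by a standard non-IID problem. Let $\theta\in\mathbb R^m$ be the logits of $m$ classes. Client $i$ has a label distribution $p_i$ that gives mass $m/(2m-1)$ to class $i$ and $1/(2m-1)$ to each other class. Its cross-entropy

$$F_i(\theta)=\log\sum_je^{\theta_j}-\langle p_i,\theta\rangle$$

is minimized at $(\log m)e_i$, which we take as its model. Then $\varepsilon_{\rm loc}=S_{\rm het}=0$.

The form $y^\top\nabla^2F\,z$ is a covariance under the softmax distribution, so it is at most $\|y\|_\infty\|z\|_\infty$. For the variance box this gives

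$$S\le v_j\le\frac{\log^2m}{m},\qquad\text{while}\qquad \mathrm{Gap}=\frac{m\log m}{2m-1}-\log\frac{2m-1}{m}\ge\frac{\log m}2-\log2.$$

The sharpness over the variance box tends to zero at every point, while the gap diverges. Theorem 2 gives the correct order $\log m$. Taylor's theorem gives only $\log^2m$, in either the Euclidean or the box geometry.

## 6 Conclusion

We determined how much flatness is needed to average models when their disagreement is known one coordinate at a time. A box is the right region. The ordinary variance sets its width for quadratic losses, and the rank-weighted variance does so for general losses. When client curvatures differ as much as the curvature itself, the full range of the clients is needed.

## References

M. Andriushchenko, F. Croce, M. Müller, M. Hein, and N. Flammarion. A modern look at the relationship between sharpness and generalization. *ICML*, 2023.

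L. Balles, F. Pedregosa, and N. Le Roux. The geometry of sign gradient descent. arXiv preprint, 2020.

R. Blei. Multidimensional extensions of the Grothendieck inequality and applications. *Arkiv för Matematik*, 17, 1979.

K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv preprint, 2024.

H. Brezis and S. Wainger. A note on limiting cases of Sobolev embeddings and convolution inequalities. *Communications in Partial Differential Equations*, 5, 1980.

Z. Fan, S. Hu, J. Yao, G. Niu, Y. Zhang, M. Sugiyama, and Y. Wang. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. *ICML*, 2024.

J. Farmer and W. Johnson. Lipschitz $p$-summing operators. *Proceedings of the AMS*, 137, 2009.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

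J. Frankle, G. K. Dziugaite, D. Roy, and M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. *ICML*, 2020.

A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8, 1953.

K. Hansson. Imbedding theorems of Sobolev type in potential theory. *Mathematica Scandinavica*, 45, 1979.

Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

J. Kwon, J. Kim, H. Park, and I. K. Choi. ASAM: Adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. *ICML*, 2021.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

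Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49, 2012.

Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.

J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

H. Wen, J. Liu, Y. Xu, X. Liu, L. Guo, and K. Liao. Focus on where you aggregate: Restricted SAM for non-IID federated learning. *NeurIPS*, 2026.

M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*, 2022.

B. Xiao, Y. Gao, B. Li, W. Ni, X. Wang, and T. Q. S. Quek. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

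V. Zolotarev. Metric distances in spaces of random variables and their distributions. *Matematicheskii Sbornik*, 101, 1976.

## A Limitations

The results identify which sharpness must be small. They do not show that FedRSAM or any other optimizer makes it small throughout $\mathcal R$, and we report no experiments. We analyze the box built from the current clients. Predicting it from an earlier round, and combining it with FedRSAM's axis and radius constraint, are separate questions.

The constants are large and unoptimized. Since $V\ge q_1^2/\log(em)$, the gain over Eq. (4) is at most logarithmic in $m$. Theorem 3 shows that no larger gain is possible from the same information.

## B Proofs of the Upper Bounds

Let $\mathcal F$ be the class of $f\in C^2(\mathbb R^d)$ with $|y^\top\nabla^2f(x)z|\le\|y\|_\infty\|z\|_\infty$ for all $x,y,z$. It is closed under translation, addition of affine functions, and the rescaling $f\mapsto f(R\,\cdot)/R^2$.

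Call $f$ *normalized* if $f(0)=0$ and $\nabla f(0)=0$. A normalized $f\in\mathcal F$ satisfies

$$\|\nabla f(x)\|_1\le\|x\|_\infty,\qquad |f(x)|\le\tfrac12\|x\|_\infty^2.\tag{11}$$

### B.1 Sparse Increments

The first lemma is the only place where this appendix uses Grothendieck's inequality.

**Lemma 1 (Hiding a client in noise).** *Let $n\ge2$, and let $y_1,\dots,y_n\in\mathbb R^d$ have mean $\bar y$ and satisfy $\sum_iy_{ij}^2\le1$ for every $j$. Then every $f\in\mathcal F$ satisfies*

$$\Big|\frac1n\sum_if(y_i)-f(\bar y)\Big|\le\frac6{\log n}.$$

*Proof.* Define $g(a)=f(\sum_ia_iy_i)$ on $\mathbb R^n$. Then $|\partial_{ii}g|\le1$. For arbitrary signs $\epsilon_i$, apply Eq. (5) to $\nabla^2f$ with $u_j=(y_{ij})_i$ and $u'_j=(\epsilon_iy_{ij})_i$. At every point this gives

$$\sum_i(\partial_{ii}g)^2\le\sum_i|\partial_{ii}g|\le2.\tag{12}$$

Let $W\sim N(0,\sigma^2I_n)$ with $\sigma^2=2/\log n$, and put $g_\sigma(a)=\mathbb Eg(a+W)$. Since $|\Delta g|\le2$, the heat equation gives $|g_\sigma-g|\le\sigma^2$ everywhere.

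For $0\le t\le1$, the density of $W+te_i$ with respect to $W$ has $L_2$ norm $e^{t^2/(2\sigma^2)}\le n^{1/4}$. Taylor's formula and Cauchy–Schwarz therefore give

$$|g_\sigma(e_i)-g_\sigma(0)-\partial_ig_\sigma(0)|=\Big|\int_0^1(1-t)\,\mathbb E\,\partial_{ii}g(W+te_i)\,dt\Big|\le\tfrac12n^{1/4}\|\partial_{ii}g(W)\|_{L_2}.$$

By Eq. (12), the average of the right side over $i$ is at most $n^{-1/4}/\sqrt2$.

Write $\bar e=\frac1n\sum_ie_i$. Since $\|\bar y\|_\infty^2\le1/n$,

$$|g_\sigma(\bar e)-g_\sigma(0)-\langle\nabla g_\sigma(0),\bar e\rangle|\le\frac1{2n}.$$

The linear terms in the two expansions cancel after averaging. Hence

$$\Big|\frac1n\sum_ig(e_i)-g(\bar e)\Big|\le\frac4{\log n}+\frac{n^{-1/4}}{\sqrt2}+\frac1{2n}\le\frac6{\log n}.\qquad\square$$

The next lemma allows the supports of the vectors to overlap arbitrarily.

**Lemma 2 (Sparse increments).** *Let $R>0$ and $0<\delta\le1$. Let $Z$ be a finitely supported random vector with $\mathbb EZ=0$, $|Z_j|\le R$, and $\mathbb EZ_j^2\le R^2\delta$ for every $j$. Then for all $f\in\mathcal F$ and $y\in\mathbb R^d$,*

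$$|\mathbb Ef(y+Z)-f(y)|\le CR^2/\ell(\delta).$$

*Proof.* We may assume that $R=1$, $y=0$, and $f$ is normalized.

Fix $d$. For $0<\eta<1$, let $\Psi(\eta)$ be the supremum of $|\mathbb Ef(X)|$ over normalized $f\in\mathcal F$ and finitely supported $X\in[-1,1]^d$ with $\mathbb P(X_j\ne0)\le\eta$ for every $j$. Here $X$ need not be centered.

Take $n=\lceil\eta^{-1/2}\rceil$ independent copies $X^1,\dots,X^n$ of such an $X$. Call a coordinate *crowded* if it is nonzero in at least five copies. Let $Y^i$ be $X^i$ with all crowded coordinates set to zero.

Condition on $X^1$. The vector $Y^1-X^1$ lies in $[-1,1]^d$. A given coordinate of it is nonzero only if that coordinate is nonzero in at least four other copies, which has probability at most $((n-1)\eta)^4\le\eta^2$. Apply the definition of $\Psi$ to $f(X^1+\cdot)$ minus its affine part, and bound the linear term by Eq. (11). This gives

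$$|\mathbb Ef(Y^1)-\mathbb Ef(X^1)|\le\Psi(\eta^2)+\eta^2.$$

For every outcome, $\sum_i(Y^i_j)^2\le4$ and $\|\frac1n\sum_iY^i\|_\infty\le4/n$. Exchangeability, the rescaled Lemma 1, and Eq. (11) give

$$|\mathbb Ef(Y^1)|=\Big|\mathbb E\frac1n\sum_if(Y^i)\Big|\le\frac{24}{\log n}+\frac8{n^2}.$$

Combining the two estimates,

$$\Psi(\eta)\le\Psi(\eta^2)+\frac{57}{\log(1/\eta)}.$$

Eq. (11) also gives $\Psi(\eta)\le d\eta/2$, so $\Psi(\eta^{2^k})\to0$. Iterating yields $\Psi(\eta)\le114/\log(1/\eta)$, a bound that does not depend on $d$.

Finally, suppose $\delta<1$, and obtain $X$ from $Z$ by zeroing all entries of magnitude at most $\delta^{1/4}$. Markov's inequality gives $\mathbb P(X_j\ne0)\le\delta^{1/2}$, and Eq. (11) gives $|f(Z)-f(X)|\le\delta^{1/4}$. Hence

$$|\mathbb Ef(Z)|\le\delta^{1/4}+\frac{228}{\log(1/\delta)}.$$

This proves the claim for $\delta\le1/2$. For larger $\delta$, use $|f(Z)|\le1/2$. $\square$

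### B.2 Two Martingales with a Common Endpoint

We cannot simply split each client's deviation by magnitude and apply Lemma 2 to the pieces in turn. One piece may identify the client, after which the remaining pieces are no longer random. We overcome this by placing the client inside a nested sequence of random groups.

**Lemma 3 (Subsampling).** *Let $T$ be a uniformly random subset of size $n$ of a finite set $\Gamma$. Let $E$ be an event determined by an ordered sample of size $k$, drawn uniformly without replacement from $T$. Then $\operatorname{Var}\mathbb P(E\mid T)\le k^2/n$.*

*Proof.* Assume $k^2<n$, since otherwise the claim is trivial. The quantity $\mathbb E[\mathbb P(E\mid T)^2]$ is the probability that two conditionally independent samples from $T$ both satisfy $E$. The quantity $\mathbb P(E)^2$ is the same probability for two independent samples from $\Gamma$.

In each experiment the samples are disjoint with probability at least $1-k^2/n$. Conditional on being disjoint, they are uniform among disjoint pairs of samples from $\Gamma$. The two laws are therefore within $k^2/n$ in total variation. $\square$

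Put $n_0=1$, $n_1=4$, and $n_{t+1}=n_t^8$ for $t\ge1$. Choose $s_*$ with $n_{s_*}\ge m$. Let $\Gamma$ consist of equally many copies of each client, with $N=|\Gamma|\ge n_{s_*+1}$.

Let $\omega_1,\dots,\omega_N$ be a uniformly random ordering of $\Gamma$. Set $T_t=\{\omega_1,\dots,\omega_{n_t}\}$ for $t\le s_*$ and $T_{s_*+1}=\Gamma$. Define

$$\mathcal E_t=\sigma(T_t,\dots,T_{s_*+1}),\qquad \mathcal E'_t=\sigma(\omega_1,T_t,\dots,T_{s_*+1}).$$

Both families grow as $t$ decreases. At the top, $\mathcal E_{s_*+1}$ is trivial and $\mathcal E'_{s_*+1}=\sigma(\omega_1)$. At the bottom, $\mathcal E_0=\mathcal E'_0$. For $0\le t\le s_*$, write

$$D_tY=\mathbb E[Y\mid\mathcal E_t]-\mathbb E[Y\mid\mathcal E_{t+1}],$$

and define $D_t'Y$ in the same way from the primed family.

**Lemma 4 (Lifting a set).** *Let $0\le s\le s_*$, and let $A\subseteq\Gamma$ be nonempty with $|A|/N\le n_s^{-3}$. There is an $\mathcal E_0$-measurable random variable $P_A$ such that:*

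1. *$\mathbb E[P_A\mid\omega_1]=\mathbf 1_A(\omega_1)$;*
2. *$D_tP_A=0$ for $t<s$;*
3. *$|D_tP_A|\le2$ and $\mathbb E[(D_tP_A)^2\mid\mathcal E_{t+1}]\le4n_t^{-1/2}$ for all $t$.*

*Properties 2 and 3 also hold for the primed family.*

*Proof.* Write $n=n_s$. Let $E$ be the event that $A$ meets $T_s$ and contains none of $\omega_{n+1},\dots,\omega_{n^2}$. For $s=0$, this is the event $\{\omega_1\in A\}$. Put $Y=\mathbb P(E\mid\mathcal E_0)$.

All increments of $Y$ have magnitude at most one. We show that in both families they vanish for $t<s$ and have conditional variance at most $n_t^{-1/2}$.

*Case $t<s$.* Since $n^2\le n_{s+1}$, the variable $Y$ depends only on $T_s$ and $T_{s+1}$. Both increments vanish.

*Case $t>s$.* The event $E$ depends on the first $k=n^2$ elements. Given $\mathcal E_{t+1}$, Lemma 3 bounds the variance by $k^2/n_t\le n_t^{-1/2}$. In the primed family, apply Lemma 3 to the other $k-1$ elements and the set $T_t\setminus\{\omega_1\}$. The bound is $(k-1)^2/(n_t-1)\le k^2/n_t$.

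*Case $t=s$.* The bound is trivial for $s=0$, so assume $n\ge4$. Condition on $\mathcal E_{s+1}$ and on the unordered set of the first $n^2$ elements. If that set misses $A$, then $E$ fails. Otherwise, fix one of its elements in $A$. The event $E$ forces this element into the first $n$ positions, so

$$\mathbb P(E\mid\mathcal E_{s+1})\le1/n.$$

The same argument gives $\mathbb P(E\mid\mathcal E'_{s+1})\le(n-1)/(n^2-1)\le1/n$ when $\omega_1\notin A$. A $[0,1]$-valued variable has variance at most its mean, so the variance bound follows in both situations.

There remains the primed family with $\omega_1\in A$. Now $E$ depends only on a sample of size $n^2-n$ from $T_{s+1}\setminus T_s$. This set is a uniform subset of $T_{s+1}\setminus\{\omega_1\}$ and has at least $n^8-n$ elements. Lemma 3 bounds the variance by $n^4/(n^8-n)\le1/n$.

*Normalization.* By symmetry, $\mathbb P(E\mid\omega_1)=\beta+\alpha\mathbf 1_A(\omega_1)$ for some constants $\alpha,\beta$. For $s=0$ we can take $\alpha=1$ and $\beta=0$. For $s\ge1$ we showed that $\beta\le1/n$, and a union bound gives

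$$\alpha+\beta\ge1-n^2|A|/N\ge1-1/n.$$

Thus $\alpha\ge1/2$, and $P_A=(Y-\beta)/\alpha$ has all the stated properties. $\square$

### B.3 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1 (Restated in normalized form).** *If $x_1,\dots,x_m$ have mean zero and rank-weighted variance $V$, then every $f\in\mathcal F$ satisfies*

$$\Big|\frac1m\sum_if(x_i)-f(0)\Big|\le CV.\tag{13}$$

*Proof.* For $\omega\in\Gamma$, let $x(\omega)$ be the vector of the corresponding client. For $\lambda>0$, define

$$A^\pm_{j,\lambda}=\{\omega:\pm x(\omega)_j>\lambda\}.$$

A nonempty set of this form has density at least $1/m$. Lift it by Lemma 4, using the largest $s$ for which its density is at most $n_s^{-3}$. This $s$ is at most $s_*$. Put $P_\emptyset=0$, and define a random vector $P$ by

$$P_j=\int_0^\infty\big(P_{A^+_{j,\lambda}}-P_{A^-_{j,\lambda}}\big)\,d\lambda.$$

Each integral is a finite sum. Property 1 gives $\mathbb E[P\mid\omega_1]=x(\omega_1)$, and hence $\mathbb EP=0$. As $t$ decreases, the martingale $\mathbb E[P\mid\mathcal E_t]$ therefore runs from $0$ to $P$, while $\mathbb E[P\mid\mathcal E'_t]$ runs from $x(\omega_1)$ to $P$.

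Let $u_t=n_{t+1}^{-3}$ and $R_t=Q(u_t)$. If $\lambda\ge R_t$, then both sets $A^\pm_{j,\lambda}$ have density below $u_t$. They are empty or were lifted with $s\ge t+1$, so they do not contribute to step $t$. Property 3 and Minkowski's inequality give

$$|D_tP_j|\le4R_t,\qquad \mathbb E[(D_tP_j)^2\mid\mathcal E_{t+1}]\le(4R_t)^2n_t^{-1/2}.$$

The same bounds hold in the primed family. Apply Lemma 2 conditionally at each step of both martingales:

$$|\mathbb Ef(x(\omega_1))-f(0)|\le|\mathbb Ef(x(\omega_1))-\mathbb Ef(P)|+|\mathbb Ef(P)-f(0)|\le C\sum_{t=0}^{s_*}8^{-t}R_t^2.$$

Since $\ell(u_t)=1+3\cdot8^t\log4$, we have $\nu((u_{t+1},u_t])\ge c\,8^{-t}$. Moreover, $Q\ge R_t$ on this interval. The sum is therefore at most $C\int Q^2d\nu=CV$. $\square$

**Localization.** To deduce Eq. (9), assume that $S$ and $q_1$ are positive, since otherwise $J=0$. Let $f_0$ be the function $x\mapsto F(\bar\theta+(r_jx_j)_j)$ minus its affine part at zero.

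Put $R=2q_1$. Let $\chi$ be the odd function equal to $t$ on $[0,R]$ and to $R+R\tanh((t-R)/R)$ for $t>R$. It is $C^2$, with $|\chi|\le2R$, $|\chi'|\le1$, and $|\chi''|\le1/R$. Apply it to each coordinate. Then

$$\nabla^2(f_0\circ\chi)=\operatorname{diag}(\chi')\,\nabla^2f_0\,\operatorname{diag}(\chi')+\operatorname{diag}(\chi''\,\partial_jf_0).$$

On the cube of radius $2R$ we have $\|\nabla f_0\|_1\le2RS$. Consequently

$$f=(f_0\circ\chi)/(3S)\in\mathcal F,\qquad f=f_0/(3S)\ \text{ on }[-2q_1,2q_1]^d.\tag{14}$$

Eq. (13) now gives Theorem 1. $\square$

**Proof of Theorem 2.** Define

$$g(t)=\frac1m\sum_iF_i\big(\bar\theta+t(\theta_i-\bar\theta)\big),\qquad h(t)=\frac1m\sum_iF\big(\bar\theta+t(\theta_i-\bar\theta)\big)-F(\bar\theta).$$

Then

$$\mathrm{Gap}=[g(1)-g(2)]+[g(0)-2g(1)+g(2)].$$

The first bracket is at most $\varepsilon_{\rm loc}$. In the second, write $F_i=F+(F_i-F)$. The contribution of $F$ is $h(2)-2h(1)$. By Eqs. (13) and (14), $|h(t)|\le CSVt^2$ for $0\le t\le2$. The contribution of each $F_i-F$ is a second difference along a vector in $q_1\mathcal B_r$, so it is at most $S_{\rm het}q_1^2$. $\square$

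**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with radii $\lambda r$. Eq. (8) gives $V\le2$, and $\|H\|_{\lambda r}=\lambda^2\|H\|_r$.

For the lower bound, take two clients $\theta\pm\lambda z$ with $z\in\mathcal B_r$. Algorithm 1 returns the radii $\lambda|z_j|$, because $\varphi\ge\varphi(1)=1$. As $\lambda\to0$, the ratio $|J|/\lambda^2$ tends to $\frac12|z^\top\nabla^2F(\theta)z|$. Take the supremum over $z$ and $\theta$, and use polarization. $\square$

## C Proof of the Lower Bound

We prove Theorem 3. Assume $a\ne0$, and order its entries so that $q_k=|a_k|$. Define

$$B(u)=\int_0^uQ\,d\nu.$$

The function $B$ is positive and nondecreasing on $(0,1]$. The product $B(u)\ell(u)$ is the $\nu$-average of $Q$ over $(0,u]$, so it is nonincreasing and at least $Q(u)$.

Hardy's inequality states that $\int_0^1(y^{-1}\int_0^yg)^2dy\le4\int_0^1g^2$. In the variable $y=1/\ell(u)$ it gives

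$$\int_0^1\frac{B(u)^2}{u}\,du=\int_0^1(B\ell)^2\,d\nu\le4V.\tag{15}$$

We first construct linear scores that are large at the clients but cannot all be large on the box.

**Lemma 5 (Client scores).** *For $d=3m^3$, there are $x_1,\dots,x_m\in\mathbb R^d$, with each coordinate a permutation of $a$ across the clients, and a matrix $U\in\mathbb R^{m\times d}$ such that:*

1. *$\frac1m\sum_i(Ux_i)_i=V$;*
2. *for every $z\in[-1,1]^d$, the $k$-th largest entry of $|Uz|$ is at most $5B(1/k)$.*

*Proof.* Let $b_l=mw_la_l$, and let $\tilde b$ be $b$ minus its mean. For independent uniform permutations $\pi_1,\dots,\pi_d$, set

$$x_{ij}=a_{\pi_j(i)},\qquad U_{ij}=\tilde b_{\pi_j(i)}/d.$$

Since $\sum_la_l=0$, we have $\frac1m\sum_i(Ux_i)_i=\frac1m\sum_la_lb_l=V$ for every outcome.

Fix $h\in\{0,\pm1\}^m$ with $k\ge1$ nonzero entries. Split $b=b'+b''$, where

$$b'_l=ma_l\,\nu\big((\tfrac{l-1}m,\tfrac lm]\cap(0,\tfrac1k]\big).$$

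Then $\frac1m\sum_l|b'_l|=B(1/k)$.

The function $u\ell(u)^2$ increases to $4/e$ and then decreases to $1$. Hence $u\ell(u)^2\ge\ell(1/k)^2/(2k)$ for $u\ge1/k$. By Jensen's inequality,

$$\frac1m\sum_l(b''_l)^2\le\int_{1/k}^1\frac{Q(u)^2}{u\ell(u)^2}\,d\nu\le\frac{2kQ(1/k)^2}{\ell(1/k)^2}\le2kB(1/k)^2.$$

For any centered list $\xi$ with mean square $s^2$ and a uniform permutation $\pi$,

$$\mathbb E\Big(\sum_ih_i\xi_{\pi(i)}\Big)^2=\frac{s^2}{m-1}\Big(mk-\big(\textstyle\sum_ih_i\big)^2\Big)\le2ks^2.$$

Use this for the centered version of $b''$, and the triangle inequality for the centered version of $b'$. Each contributes at most $2kB(1/k)$, so

$$\mathbb E\Big|\sum_ih_i\tilde b_{\pi(i)}\Big|\le4kB(1/k).$$

The norm $\|U^\top h\|_1$ is the mean of $d$ independent copies of this absolute value, and each copy lies in $[0,2mB(1)]$. Also $B(1)\le\ell(1/k)B(1/k)\le kB(1/k)$. Hoeffding's inequality gives

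$$\mathbb P\big(\|U^\top h\|_1>5kB(1/k)\big)\le e^{-d/(2m^2)}=e^{-3m/2}<3^{-m}.$$

Some outcome therefore satisfies the bound for all $h$ at once. For that outcome, the $k$ largest entries of $|Uz|$ sum to at most $5kB(1/k)$, which implies property 2. $\square$

**Proof of Theorem 3(i).** On the probability simplex $\Delta_m$, define

$$\Omega(p)=\sum_i\int_0^{p_i}(p_i-u)\frac{B(u)^2}u\,du,$$

and let

$$f_1(x)=\max_{p\in\Delta_m}\Big\{\langle p,Ux\rangle-\tfrac18\Omega(p)\Big\}.$$

The function $\Omega$ is nonnegative, strictly convex, and $C^1$. By Eq. (15), $\Omega(e_i)\le4V$. Thus $f_1$ is convex and $f_1(0)\le0$. Choosing $p=e_i$ at $x_i$ gives

$$\frac1m\sum_if_1(x_i)-f_1(0)\ge V-\frac V2=\frac V2.\tag{16}$$

It remains to bound the curvature of $f_1$. Take $p\in\Delta_m$ with positive entries and $z\in[-1,1]^d$. Relabel the indices so that $|(Uz)_k|\le5B(1/k)$. The monotonicity of $B$ and $B\ell$ gives

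$$\frac{B(1/k)}{B(p_k)}\le\max\Big\{1,\frac{\ell(p_k)}{\ell(1/k)}\Big\}.$$

If $p_k\ge k^{-4}$, this ratio is at most $4$. Otherwise it is at most $\ell(p_k)$, and $p_k\ell(p_k)^2\le4\sqrt{p_k}\le4k^{-2}$. Therefore

$$\sum_k\frac{p_k(Uz)_k^2}{B(p_k)^2}\le25\Big(16+4\sum_kk^{-2}\Big)\le600.$$

By Cauchy–Schwarz, every $h\in\mathbb R^m$ satisfies

$$\|U^\top h\|_1^2=\max_{z\in[-1,1]^d}\langle h,Uz\rangle^2\le600\sum_k\frac{B(p_k)^2}{p_k}h_k^2=600\,h^\top\nabla^2\Omega(p)h.$$

Integrating along segments, and passing to the boundary by continuity, we obtain for all $p,p'\in\Delta_m$

$$\|U^\top(p-p')\|_1^2\le600\,\langle\nabla\Omega(p)-\nabla\Omega(p'),p-p'\rangle.$$

The maximizer $p(x)$ in the definition of $f_1$ is unique, so $\nabla f_1(x)=U^\top p(x)$. For $p=p(x)$ and $p'=p(x')$, adding the two optimality conditions gives

$$\langle\nabla\Omega(p)-\nabla\Omega(p'),p-p'\rangle\le8\,\langle U^\top(p-p'),x-x'\rangle.$$

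It follows that $\|\nabla f_1(x)-\nabla f_1(x')\|_1\le4800\|x-x'\|_\infty$.

Convolve $f_1$ with a smooth probability density of sufficiently small support. This preserves convexity and the Lipschitz bound, and leaves at least $V/3$ in Eq. (16). Dividing by $4800$ gives the required $f\in\mathcal F$. $\square$

**Proof of Theorem 3(ii).** We give one example for each term.

First, take $f$ and $\theta_i=x_i$ from part (i), and set $F_i(x)=f(x)-\langle\nabla f(x_i),x\rangle$. Each $F_i$ is convex and minimized at $x_i$. Moreover $S\le1$ and $S_{\rm het}=0$. With $h(t)=\frac1m\sum_if(tx_i)-f(0)$, we have

$$\mathrm{Gap}=h'(1)-h(1).$$

Part (i) and Eq. (13) give absolute constants $c_0\le C_0$ with $h(1)\ge c_0V$ and $h(t)\le C_0Vt^2$. By convexity of $h$, for $0<t<1$,

$$(1-t)\,\mathrm{Gap}\ge t\,h(1)-h(t)\ge(c_0t-C_0t^2)V.$$

Taking $t=c_0/(2C_0)$ gives $\mathrm{Gap}\ge c_0^2V/(4C_0)$.

Second, choose the permutations so that client $i$ holds the value $a_1$ in coordinate $i$, for each $i\le m$. Set $F_i(x)=\frac\varsigma4(\langle e_i,x\rangle-a_1)^2$. Then $\varepsilon_{\rm loc}=0$, $S=\varsigma/2$, $S_{\rm het}\le\varsigma$, and $\mathrm{Gap}=\varsigma q_1^2/4$.

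The larger of the two gaps is at least $c(V+\varsigma q_1^2)$. $\square$

## D Convergence Analysis

**Corollary 2 (Partial participation).** *Let $\hat\theta$ be the average of $n$ models drawn independently and uniformly from $\theta_1,\dots,\theta_m$. Then*

$$|\mathbb EF(\hat\theta)-F(\bar\theta)|\le CSV/n.\tag{17}$$

*Suppose further that $F$ is $L$-smooth in the Euclidean norm and $F\ge F^\star$. Suppose that at every $\theta$, Algorithm 1 applied to $\nabla F_1(\theta),\dots,\nabla F_m(\theta)$ returns radii at most $r$, and that $\|\nabla^2F(\theta)\|_r\le S$. Then FedAvg with $n$ clients sampled in this way and one local gradient step of size $\eta\le1/L$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|_2^2\le\frac{2(F(\theta^0)-F^\star)}{\eta T}+\frac{C\eta S}{n}.$$

*Proof.* Eq. (17) is trivial if $S$ or $q_1$ is zero. Otherwise use the function $f$ of Eq. (14). In normalized coordinates, $\hat\theta-\bar\theta$ lies in $[-q_1,q_1]^d$. It is a sum of $n$ independent centered vectors, each with rank-weighted variance $V/n^2$. Add them one at a time and apply Eq. (13) to the translated function at each step. The total change is at most $CV/n$, which proves Eq. (17).

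For the second claim, the local models in round $t$ have mean $\theta^t-\eta\nabla F(\theta^t)$. With radii $\eta r$, they have $V\le2$ and box sharpness at most $\eta^2S$. Eq. (17) and the descent lemma give

$$\mathbb E[F(\theta^{t+1})\mid\theta^t]\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|_2^2+\frac{C\eta^2S}n.$$

Taking expectations and summing over $t$ completes the proof. $\square$
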